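# The Price of One Hidden Card: Game-tree pruning does not extend to imperfect information

Claude

*Autonomous unpublished manuscript*

**Teaser:** One privately dealt card can remove the exponential savings of alpha-beta, randomized, and quantum game-tree search.

**Search in perfect information games can ignore most of the tree. An alternating binary tree with $N$ leaves can be evaluated from about $N^{0.754}$ leaves by a randomized algorithm, and from about $\sqrt N$ with ideal move ordering or with quantum queries. We prove that none of these savings extends to imperfect information, even if the only hidden information is one card dealt at the start and every action is public. For every $\gamma>0$, randomized search needs $N^{1-\gamma}$ leaf evaluations, although the deck size and the inverse accuracy are only polylogarithmic in $N$. With a deck of constant size and accuracy $N^{-\gamma}$, the same bound holds for quantum search. For search that never errs, two cards and constant accuracy suffice. The main proof shows that a player's range can serve as a private memory, and uses it to make the game's value reveal a secret that small samples of leaves do not.**

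## Introduction

In 1975, Knuth and Moore showed that well-ordered alpha-beta search evaluates a game tree after reading roughly the square root of its number of leaves [1]. Snir, and then Saks and Wigderson, showed that random move ordering gives an exponential saving even in the worst case [2, 3]. Quantum algorithms later attained the square root without any move ordering [4, 5]. All of these results assume perfect information.

Imperfect information games are usually solved by counterfactual regret minimization (CFR), which visits the whole tree [6]. There is reason to hope for better. Hidden information makes players randomize, and randomness can often be handled by sampling. A square matrix game with $N$ entries can be approximated from $\tilde O(\sqrt N/\epsilon^2)$ of them [7], and the outcomes of chance nodes can be sampled too [8]. One might expect a search that prunes where play is pure, and samples where it is mixed, to save an exponential factor in every game.

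Student of Games, by Schmid et al. [9], makes this question concrete. It uses one growing-tree search for both kinds of game, but the two cases differ in one setting. An expansion adds a single child under perfect information and every child under imperfect information. The finite-time guarantee covers only the latter choice. Could a better unified algorithm be selective in both cases, at least when very little is hidden?

In this paper, we show that in the worst case it cannot. We take an ordinary alternating game tree and deal one private card before play begins. There are no hidden moves and no further chance events. We prove that this raises the exponent of search arbitrarily close to one, for every algorithm, including algorithms that sample and are allowed to fail.

### Background and Terminology

A *one-card game* has a branching factor $b\ge2$, an even depth $d$, and a deck $\Theta$ of $K$ cards. A card $\theta$ is drawn from a known prior $\mu$ and shown to player 1. The players then alternate for $d$ public moves, starting with player 1, with $b$ actions at each move. A *public state* is a sequence of actions. Each of the $N=b^d$ leaves $z$ has a payoff vector $u_z\in[-1,1]^\Theta$, and player 2 pays $u_z(\theta)$ to player 1. The minimax value is $V$. Perfect information is the case $K=1$.

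A search algorithm knows everything except the payoffs. A *query* to a leaf returns its whole payoff vector, without noise. We count only queries, and allow unlimited computation.

#### Pruning with Perfect Information

For $K=1$, randomized pruning compares $V$ with a threshold using $O(\lambda_b^d)$ expected queries, where $\lambda_b=(b-1+\sqrt{b^2+14b+1})/4<b$ [3]. Binary search then gives accuracy $\epsilon$ at an extra factor of $O(\log(1/\epsilon))$. For $b=2$, $\lambda_b^d=N^{0.7537\ldots}$. Quantum algorithms need only $N^{1/2+o(1)}$ queries [5].

#### Ranges and Counterfactual Values

The *range* $r\in\mathbb R_{\ge0}^\Theta$ at a public state $s$ gives the probability that each card is dealt and takes player 1's actions leading to $s$. A policy for player 1 amounts to splitting the range among the actions at each of that player's states [10, 11]. The payoff $V_s(r)$ that player 1 can guarantee is $\langle r,u_s\rangle$ at a leaf. At states of player 1 and player 2, respectively,

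$$V_s(r)=\max\Big\{\sum_aV_{sa}(r_a): r_a\ge0,\ \sum_ar_a=r\Big\},\qquad V_s(r)=\min_aV_{sa}(r).$$

Each $V_s$ is positively homogeneous.

A vector $w\in\mathbb R^\Theta$ is a *cap* at $s$ if player 2 has a policy from $s$ under which each card $\theta$ earns at most $w(\theta)$ in expectation, whatever player 1 does. In that case $V_s(r)\le\langle r,w\rangle$. At a state of player 1, a vector that is a cap at every child is a cap. At a state of player 2, any convex combination of caps at the children is a cap.

### Related Work

The closest result is due to Zhang and Sandholm [12]. They show that a version of repeated matching pennies has no $\epsilon$-equilibrium certificate with fewer than $N^{1-O(\epsilon)}$ nodes. That game has a hidden move in every round. Moreover, certificate bounds do not constrain sampling: certifying an average of $N$ numbers takes most of them, while estimating it takes $O(1/\epsilon^2)$. Our main theorem applies to sampling algorithms and needs no hidden moves.

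Fearnley and Savani prove a randomized lower bound linear in the size of a matrix game, at accuracy of order $N^{-1/2}$ [13]. This is compatible with a cost of $\sqrt N\,\mathrm{poly}(1/\epsilon)$. Lower bounds for learning from played episodes [14] concern noisy trajectory feedback, a different access model from ours. Monte Carlo CFR [15] and regret-based pruning [16] avoid parts of the tree in each iteration. Our bounds limit the total saving of any such method.

Our constructions use several known ideas. The payoffs come from iterating Shamir's secret sharing [17]. False claims propagate as they do in the sum-check protocol [18]. Hiding the alignment of related symbols is a familiar device in property testing [19]. The quantum bound uses the polynomial method [20], whose connection with secret sharing is developed in [21]. Our second theorem uses a variant of the market game of De Meyer and Moussa Saley [22], and its upper bound is a support-size argument of the kind given by Schmid, Moravčík, and Hladík [23].

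## Results

We first outline the construction and the theorems. Formal versions appear in Materials and Methods.

### The Claim Game: Construction Summary

A secret is placed at the root and recursively divided into shares. Only the final shares affect the payoffs. Player 1 claims that the secret is zero. At each stage, player 1 privately replaces the current claim by claims about all of its shares. The public moves then select the share with which play continues. A true claim can be kept true, while a false claim stays false for most selections. The game's value therefore reveals whether the secret is zero.

The difficulty is that the game has no private moves, and announcing the claims would enlarge the tree far too much. We store the claims in player 1's *range*. Player 1 changes that range by occasionally taking an action that ends the game, with probabilities that depend on the card. Player 2 can punish illegal changes. Each stage then spends just two public moves on managing the claims, however complicated they are.

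### Theoretical Results

Theorem 1 shows that estimating the value, or choosing one move with low exploitability, takes $N^{1-\gamma}$ queries. Since $N$ queries always suffice, the exponent is optimal. Theorem 2 determines how large a tree must be grown to certify the value. Its effective branching factor is $\sqrt{b\min(b,K)}$, which extends the Knuth–Moore factor $\sqrt b$. Table 1 summarizes the binary case.

| Kind of search | Perfect information | One hidden card | Deck size | Accuracy |
|---|---|---|---|---|
| Randomized | $N^{0.7537\ldots+o(1)}$ | at least $N^{1-\gamma}$ | $\mathrm{polylog}\,N$ | $1/\mathrm{polylog}\,N$ |
| Quantum | $N^{1/2+o(1)}$ | at least $N^{1-\gamma}$ | constant | $N^{-\gamma}$ |
| Error-free, ideally guided | at most $2\sqrt N$ | at least $N^{1-\gamma}$ | 2 | constant |

**Table 1: Worst-case leaf queries for $b=2$.** Here $\gamma>0$ is arbitrary, and the constants and polynomials depend on it.

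## Discussion

No randomized or quantum search can guarantee $f(K)\,N^{1-c}\,\mathrm{poly}(1/\epsilon)$ queries, for any function $f$ and any fixed $c>0$. No randomized search can guarantee $N^{1-c}\exp((K/\epsilon)^{o(1)})$ queries either. The hard games have only $KN$ terminal histories, so the cost does not come from enumerating large public states.

An approximate value network does not remove the obstacle. In the games of Theorem 1(a), every payoff that depends on the secret has magnitude below $d^{-2}$. Setting these payoffs to zero gives a value function that is independent of the secret and accurate to $d^{-2}$ at every public belief state. The lower bound therefore holds with free access to that function. Improving its accuracy by a polynomial factor takes $N^{1-\gamma}$ queries.

The results have limitations. They concern constructed games, and do not predict the savings available in poker. They do not imply that a general algorithm must be slow on perfect information inputs. Finally, the accuracy in Theorem 1 shrinks with the depth. Whether algorithms that may fail can prune when both $K$ and $\epsilon$ are fixed remains open. Theorem 2 treats that regime only for algorithms that never fail.

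## Materials and Methods

We define the search tasks and two families of games, and then state the theorems.

### Search Tasks

An algorithm *$\epsilon$-evaluates* a class of games if, on each game, it returns a number within $\epsilon$ of $V$ with probability at least $2/3$.

It *$\epsilon$-plays* the class if, given a public state at depth one, it samples player 2's action there from some policy that concedes at most $V+\epsilon$ to a best response.

A set of leaves is an *$\epsilon$-certificate* if every game with the same payoffs on that set has value within $\epsilon$ of $V$. An algorithm whose estimate is always within $\epsilon/2$ must query such a set, however it is guided.

We will describe games that may end early or offer fewer than $b$ actions. These are padded to complete alternating trees as follows. Missing actions of player 1 lead to payoff $-1$, and missing actions of player 2 lead to $+1$. An early terminal is replaced by a subtree with identical leaves. A pass is a move with one action, so a choice among $M$ options takes at most $2\lceil\log_bM\rceil$ moves. Padding preserves values.

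### Sharing a Secret Across the Tree

Fix a prime $q$ and integers $e\ge0$ and $1\le t\le q-2$. Let $F$ be the field with $q$ elements, and let $H$ be the set of polynomial maps $F\to F^e$ of degree at most $t$.

A *slot* is a pair $(x,\tau)\in F^e\times(F\setminus\{0\})$. For $h\in H$ and $v\in F^e$, the *curve* $(h,v)$ consists of the slots $(v+h(\tau),\tau)$. For each $h$, these curves partition the slots.

A *word for* $c\in F$ is specified by some $h\in H$ and, for each $v$, a polynomial $f_v$ of degree at most $t$ with $f_v(0)=c$. It places the symbol $f_v(\tau)$ in slot $(v+h(\tau),\tau)$. For $e=0$ there is one curve, and this is Shamir's scheme.

Let $\ell$ be the least integer for which $D=b^\ell$ satisfies $D^2\ge q^e(q-1)$. An *address* is a pair $j=(j_1,j_2)$ of strings of $\ell$ actions, one for each player. Assign the $D^2$ addresses to slots as evenly as possible, so that no slot receives more than twice the average number. Write $\tau_j$ for the last coordinate of the slot of $j$, and $\omega_j$ for the symbol that a word $\omega$ places there.

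Consider a tree with levels $0,\dots,m$, in which each node $s$ before level $m$ has a child $s_j$ for every address. The root $s_0$ has a uniformly random label $\sigma_{s_0}\in\{0,1\}$. Given the label $\sigma_s$, draw $h_s$ and the polynomials $f_v$ independently and uniformly to form a word $\omega$ for $\sigma_s$. Set $\sigma_{s_j}=\omega_j$.

### Storing Tokens in a Range

There are two kinds of *token*:

- A *claim* $[k,j,c]$ has a level $k$ taken modulo 2, an address $j$, and a symbol $c\in F$.
- A *plan* $\langle c,h,v\rangle$ has $c\in F$, $h\in H$, and $v\in F^e$.

Let $\mathcal T$ be the set of tokens and $n=|\mathcal T|$. The deck is $\mathcal T\times\{+,-\}$, so $K=2n$. For $y,\pi\in\mathbb R^{\mathcal T}$, define vectors on the deck by

$$\rho(M,y)(T,\pm)=\tfrac12(M\pm y_T),\qquad \widehat\pi(T,\pm)=\pm\pi_T.$$

The vector $\rho(M,y)$ is linear in $(M,y)$, has total mass $nM$, and is a range whenever $\|y\|_\infty\le M$. Also $\langle\rho(M,y),\widehat\pi\rangle=\langle y,\pi\rangle$. We think of $y$ as token holdings and $\pi$ as token prices. Write $\mathbf 1_T$ for a unit vector and $\mathbf 1$ for the all-ones vector.

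Let $s$ be a level-$k$ node reached by address $i$. For the root, fix any $i$. The *rules* at $s$ are the following vectors $g$, each recording tokens consumed minus tokens produced:

$$\text{(R1)}\quad \mathbf 1_{[k,j,c]},\qquad\qquad \text{(R2)}\quad \mathbf 1_{[k,i,c]}-\sum_v\mathbf 1_{\langle c,h,v\rangle},$$

$$\text{(R3)}\quad \mathbf 1_{\langle c,h,v\rangle}-\frac1D\sum_{j\text{ on curve }(h,v)}\mathbf 1_{[k+1,j,f(\tau_j)]}.$$

All free indices are arbitrary, subject to $\deg f\le t$ and $f(0)=c$. Every rule has $\|g\|_\infty\le1$. Let $R$ be the number of rules at a node.

### The Claim Game

Fix $\alpha,\Delta\in(0,1/2]$, and set

$$\eta=\frac{\alpha}{2n},\qquad A_k=\frac{D^{-k}}{n(mn+1)},\qquad \nu=\eta A_0.$$

The prior is $\mu=\rho(1/n,\,A_0\mathbf 1_{[0,i,0]})$, where $i$ is the root's address. Player 1 passes. Player 2 then either *settles*, paying $\nu(1-\Delta/2)$, or *enters* $s_0$. At a node $s$ of level $k<m$, play proceeds in three steps.

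1. Player 1 either *spends* or continues. After spending, player 1 names a rule $g$, and player 2 names a token $T$ and a sign. The game ends with payoff vector $\pm\frac12\big(\widehat{\mathbf 1}_T-(g_T/n)\mathbf 1\big)$.
2. Starting with player 2, the players alternate for $2\ell$ moves. Their actions form an address $j$.
3. Player 2 either continues to $s_j$ or *inspects*. To inspect, player 2 names a token $T$ and a sign, where the sign must be positive if $T$ is a claim of parity $k+1$. The game ends with payoff vector $\eta\sum_c\widehat{\mathbf 1}_{[k+1,j,c]}\pm\frac12\widehat{\mathbf 1}_T$.

A level-$m$ node $s$ reached by address $i$ is terminal, with payoff vector $\eta\widehat{\mathbf 1}_{[m,i,\sigma_s]}$. No other payoff depends on the labels. A query therefore reveals at most one level-$m$ label.

Moving down one level takes $L=2\ell+2$ moves, and

$$q^{e+1}\le b^L\le b^4q^{e+1}.\tag{1}$$

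The opening and the game-ending branches add at most $d_0=6+2\lceil\log_bR\rceil+2\lceil\log_b2n\rceil$ to the depth. We take $m=\lfloor(d-d_0)/L\rfloor$.

### The Market Game

This game has its own notation. Let $\kappa=\min(b,K)\ge2$, and deal a card uniformly from $\{1,\dots,\kappa\}$. Fix a small $\zeta>0$, and let $n=d/2-1$ and $\delta=\sqrt{\zeta/n}$. The initial price vector $x_0\in\mathbb R^\kappa$ is the uniform distribution. Put $v_a=\mathbf 1_a-x_0$ for $a\le\kappa$, and $v_a=0$ for $\kappa<a\le b$.

In round $t$, player 1 names $a\le\kappa$, and the prices become $x_t=x_{t-1}+\delta v_a$. Player 2 then names $c_t\le b$, and player 1 earns $\delta\langle v_{c_t},x_t-\mathbf 1_\theta\rangle$. For $c_t\le\kappa$, this is a purchase by player 2 of $\delta$ contracts on the event $\theta=c_t$.

Let $U_t(\theta)$ be player 1's total earnings. Trading stops at the first round $\tau$ with

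$$\tau=n,\qquad\text{or}\qquad \min_cx_\tau(c)<\frac1{2\kappa},\qquad\text{or}\qquad \|U_\tau\|_\infty>\frac14.$$

Player 2 then makes a closing purchase of $1/8$ contract on any one card, at prices $x_\tau$. For large $d$, all prices are positive and all payoffs lie in $[-1/2,1/2]$.

### Performance Limits for Search

**Theorem 1.** *Fix $b\ge2$ and $\gamma\in(0,1)$. There is a constant $C$ such that the following hold for every even $d\ge C$, with $N=b^d$.*

*(a) Let $\epsilon=d^{-C}$. Every randomized algorithm that $\epsilon$-evaluates or $\epsilon$-plays one-card games with $K\le d^C$ makes at least $N^{1-\gamma}$ expected queries on some game.*

*(b) Let $\epsilon=N^{-\gamma}$. The same conclusion holds for $K\le C$. In this case, quantum algorithms also need at least $N^{1-\gamma}$ queries.*

**Theorem 2.** *Fix $b,K\ge2$ and let $\kappa=\min(b,K)$. Every one-card game has a $0$-certificate with at most $2(b\kappa)^{d/2}$ leaves. For every $\gamma>0$ there is an $\epsilon>0$ such that, for all large even $d$, some one-card game has no $\epsilon$-certificate with fewer than $(b\kappa)^{(1-\gamma)d/2}$ leaves.*

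Thus each player's half of a certificate needs only $\kappa$ of that player's actions per state, and no smaller number suffices in general. When $K\ge b$, this supports the choice in [9] to expand every child. The proofs follow in the supplementary text.

# Supplementary Text

## Proofs of Theorems

The proof of Theorem 1 has three parts. We bound the value of the claim game in terms of the labels, show that false claims rarely become true, and bound what a search can learn about the root's label. Theorem 2 is proved last.

### Values in the Claim Game

We define a number $a(s)\in[0,1]$ that bounds the relative worth of a false claim at $s$. At level $m$, let $a(s)=0$. At other nodes, let

$$\phi_j(c)=\begin{cases}1&c=\sigma_{s_j},\\ \alpha+(1-\alpha)a(s_j)&\text{otherwise,}\end{cases}\qquad a(s)=\max_\omega\frac1{D^2}\sum_j\phi_j(\omega_j),$$

where $\omega$ ranges over words for symbols other than $\sigma_s$.

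**Lemma 1.** *If $\sigma_{s_0}=0$, then $V_{s_0}(\mu)\ge\nu$.*

*Proof.* Let $s$ be a level-$k$ node reached by $i$. Suppose $M\ge((m-k)n+1)A_k$. Suppose also that $y$ equals $A_k$ on at most $D$ claims of parity $k$, including $[k,i,\sigma_s]$, and is zero elsewhere. We show by backward induction that $V_s(\rho(M,y))\ge\eta A_k$. The prior satisfies these conditions at the root, and the case $k=m$ is immediate.

For $k<m$, player 1 uses (R1) on each other claim held. Player 1 also uses (R2) once and (R3) once for each $v$, following the word that generated the children's labels. This is at most $D+q^e\le n$ rules.

For each such rule $g$, player 1 spends the part $\rho(A_k,A_kg)$ of the range and names $g$. This part earns zero against every reply, since

$$\big\langle\rho(1,g),\,\widehat{\mathbf 1}_T-(g_T/n)\mathbf 1\big\rangle=g_T-g_T=0.$$

What remains is $\rho(M',y')$, where $M'\ge M-nA_k$ and $y'=A_{k+1}\sum_j\mathbf 1_{[k+1,j,\sigma_{s_j}]}$. Split it into $D$ parts $\rho(M'/D,y'_{j_1})$, where $y'_{j_1}$ keeps the claims whose address has first component $j_1$. We have

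$$M'/D\ge((m-k-1)n+1)A_{k+1}\ge A_{k+1}.$$

Hence all parts are nonnegative, and the whole split is feasible.

With each part, player 1 plays the string $j_1$. Whatever string $j_2$ player 2 plays, the part satisfies the induction conditions at $s_j$. An inspection also pays it at least $\eta A_{k+1}$, because its holdings are nonnegative and consist only of claims of parity $k+1$. The $D$ parts together earn at least $D\eta A_{k+1}=\eta A_k$. ∎

The next lemma covers every policy of player 1, including those that create negative holdings.

**Lemma 2.** *Let $s$ be a level-$k$ node reached by $i$. There is $\pi^s\in[0,\eta]^{\mathcal T}$ such that $\widehat{\pi^s}$ is a cap at $s$ and*

$$\pi^s_{[k,j,c]}=\begin{cases}0&j\ne i,\\ \eta&j=i,\ c=\sigma_s,\\ \eta\,a(s)&j=i,\ c\ne\sigma_s.\end{cases}$$

*In particular, if $\sigma_{s_0}=1$, then $V_{s_0}(\mu)\le\nu\,a(s_0)$.*

*Proof.* At level $m$, the payoff vector is such a cap. For $k<m$, complete $\pi=\pi^s$ by setting

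$$\pi_{[k+1,j,c]}=\frac{\eta\,\phi_j(c)}D,\qquad \pi_{\langle c,h,v\rangle}=\max_f\frac\eta{D^2}\sum_{j\text{ on curve }(h,v)}\phi_j(f(\tau_j)),$$

where $\deg f\le t$ and $f(0)=c$. All entries lie in $[0,\eta]$. We show that $\widehat\pi$ is a cap after each of player 1's two actions.

*Spending.* Every rule satisfies $\langle\pi,g\rangle\ge0$. This is immediate for (R1) and (R3). For (R2), the sum $\sum_v\pi_{\langle c,h,v\rangle}$ equals $\eta D^{-2}\sum_j\phi_j(\omega_j)$ for some word $\omega$ for $c$. This is at most $\eta$, and at most $\eta\,a(s)$ when $c\neq\sigma_s$.

After $g$ is named, player 2 names $(T,+)$ with probability $2\pi_T$. These probabilities sum to at most $2n\eta=\alpha$. The remaining probability is divided equally between the two signs of one token. The resulting payoff vector is $\widehat\pi-(\langle\pi,g\rangle/n)\mathbf 1\le\widehat\pi$.

*Continuing.* For a string $j_2$, let $\pi^{(j_2)}$ agree with $\pi$ except on claims of parity $k+1$, where

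$$\pi^{(j_2)}_{[k+1,j',c]}=\begin{cases}\eta\,\phi_{j'}(c)&j'_2=j_2,\\0&\text{otherwise.}\end{cases}$$

We show that $\pi^{(j_2)}$ gives a cap after every address $j=(j_1,j_2)$. Let

$$\pi'=(1-\alpha)\pi^{s_j}+\alpha\eta\sum_c\mathbf 1_{[k+1,j,c]}\in[0,\eta]^{\mathcal T}.$$

By induction, $\pi'$ equals $\eta\phi_j(c)$ on $[k+1,j,c]$, and is zero on the other claims of that parity. So $\xi=\pi^{(j_2)}-\pi'$ is nonnegative on all claims of parity $k+1$. Also $\|\xi\|_1\le n\eta=\alpha/2$.

Player 2 continues to $s_j$ with probability $1-\alpha$. For each $T$, player 2 inspects $T$ with the sign of $\xi_T$ with probability $2|\xi_T|$. All these signs are allowed. The rest of the probability $\alpha$ is divided equally between the two signs of a plan token. The resulting cap has prices $\pi'+\xi=\pi^{(j_2)}$, as required.

Finally, player 2 chooses $j_2$ uniformly, independently of player 1's actions. The cap just obtained does not depend on $j_1$, and the average of $\pi^{(j_2)}$ is $\pi$. Hence $\widehat\pi$ is a cap after continuing. ∎

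### False Claims Rarely Become True

Let $\beta(s)$ be the largest fraction of addresses $j$ with $\omega_j=\sigma_{s_j}$, over words $\omega$ for symbols other than $\sigma_s$. The definition of $a$ gives

$$a(s)\le\beta(s)+\alpha+\frac1{D^2}\sum_ja(s_j),\tag{2}$$

$$1-a(s)\ge(1-\beta(s))(1-\alpha)\min_j(1-a(s_j)).\tag{3}$$

We use the following consequence of interpolation. For a uniform polynomial of degree at most $t$ with a prescribed value at zero, the values at any $t$ distinct nonzero points are independent and uniform.

**Lemma 3.** *If $e=0$, then $\beta(s)\le2t/(q-1)$. For any fixed $e$ and $t$, $\mathbb E[\beta(s)\mid\sigma_s]=O(q^{-1/2})$.*

*Proof.* The fraction of agreeing addresses is at most twice the fraction of agreeing slots. It therefore suffices to bound the agreements between the true word and a polynomial $f$ with $f(0)\ne\sigma_s$, along any one curve $(h,v)$.

If $h-h_s$ is constant, this is one of the true word's curves. Then $f$ differs from the true polynomial on that curve, and agrees with it at most $t$ times. This covers $e=0$.

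Otherwise the curve meets each true curve in at most $t$ slots. Given $h_s$, its $q-1$ true symbols are then independent and uniform. The probability of at least $w$ agreements is at most $\binom{q-1}wq^{-w}\le1/w!$. There are $q^{O(1)}$ triples $(h,v,f)$. Taking $w=\lceil\sqrt q\,\rceil$, a union bound shows that $\beta(s)\le2\max(t,w)/(q-1)$ except with probability $O(1/q)$. ∎

### What a Search Can Learn

Let $\mathbf h$ be the collection of all maps $h_s$, and let $Z$ be a set of level-$m$ nodes. A level-$m$ node is *open* if it belongs to $Z$. Any other node $s$ is open if its open children occupy at least $t+1$ distinct slots on one curve of $h_s$. Whether $s$ is open depends only on $Z$ and on the maps at $s$ and its descendants.

**Lemma 4.** *Fix $Z$ and $\mathbf h$, and suppose $s$ is not open. Given $\mathbf h$ and $\sigma_s$, the law of the labels of $Z$ in the subtree of $s$ does not depend on $\sigma_s$. If $s$ has children, this law is unchanged when the slots of $s$ are instead filled with independent uniform symbols.*

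*Proof.* At level $m$ there are no such labels. At an earlier level, the children's subtrees are conditionally independent given the children's labels. By induction, only the labels of open children affect the law in question. These children occupy at most $t$ slots on each curve. The symbols in those slots are independent and uniform, whatever $\sigma_s$ is. ∎

Now run a deterministic adaptive algorithm, and let $Z$ be the set of nodes whose labels it reads. A particular transcript occurs exactly when the labels on its query set equal its answers. So Lemma 4 applies to each transcript separately. Given $\mathbf h$, a transcript that does not open $s_0$ is equally likely under both root labels. Therefore

$$\Pr[\text{the algorithm guesses }\sigma_{s_0}]\le\tfrac12+\tfrac12\Pr[s_0\text{ is open}].\tag{4}$$

**Lemma 5.** *For any $e$, $\Pr[s_0\text{ is open}]\le(t+1)^{-m}\,\mathbb E|Z|$. If $e=t+1$, then*

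$$\Pr[s_0\text{ is open}]\le(4/q^t)^m\,\mathbb E|Z|.$$

*Proof.* An open root requires $|Z|\ge(t+1)^m$. Markov's inequality gives the first bound.

For the second, let $Q=q^t$ and fix a node $s$ before level $m$. List the slots of $s$ in the order in which they first acquire an open child. Each query adds at most one slot. Let $X$ be the final length of the list. Let $I$ be the length of its shortest prefix containing $t+1$ slots on one curve of $h_s$, with $I=\infty$ if there is none. Then $s$ is open exactly when $I\le X$. We prove that

$$\Pr[I\le X]\le\frac4Q\,\mathbb E\min(X,I).\tag{5}$$

Consider a second experiment in which the slots of $s$ hold independent uniform symbols. In either experiment, truncate the transcript at the query that opens $s$, if there is one, and omit that query's answer. The answered queries do not open $s$. The labels outside the subtree of $s$ are conditionally independent of those inside it, given $\sigma_s$ and $\mathbf h$. By Lemma 4, $\mathbf h$ and the truncated transcript therefore have the same joint law in both experiments. They determine the event $I\le X$ and the variable $\min(X,I)$. It suffices to prove (5) in the second experiment.

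There the whole list is independent of $h_s$, so we condition on the list. Two distinct slots with the same last coordinate never share a curve. For $t+1$ slots $(x,\tau)$ with distinct last coordinates, the vectors $x-h_s(\tau)$ are independent and uniform. They coincide with probability $q^{-et}=Q^{-(t+1)}$. Thus, for integers $i\le\min(X,Q)$,

$$\Pr[I\le i]\le(i/Q)^{t+1}\le i/Q.$$

If $X\le Q/2$, then $\Pr[I\le X]\le X/Q$ and $\mathbb E\min(X,I)\ge X/2$. If $X>Q/2$, then $\min(X,I)>Q/2$ with probability at least $1/2$, so the right side of (5) is at least one. This proves (5).

Since $X$ is at most the number of open children of $s$, we may sum (5) over a level. The expected number of open nodes on that level is at most $4/Q$ times the expected number on the next. Iterating gives the lemma. ∎

### Randomized and Quantum Search

*Proof of Theorem 1.* We first show that either search task reveals the root's label. Suppose

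$$a(s_0)\le1-\Delta\qquad\text{and}\qquad\epsilon\le\nu\Delta/8.\tag{6}$$

By Lemmas 1 and 2, $V=\nu(1-\Delta/2)$ when $\sigma_{s_0}=0$, and $V\le\nu(1-\Delta)$ when $\sigma_{s_0}=1$. So an $\epsilon$-evaluation identifies the label with probability at least $2/3$.

Player 2's best first move is to settle in the first case and to enter in the second. Any other move lets player 1 obtain at least $V+\nu\Delta/2$. An algorithm that $\epsilon$-plays therefore makes the best move with probability at least $3/4$, which also identifies the label.

Inequality (4) and Lemma 5 extend to randomized algorithms by averaging over their coins. Below, $d$ is large and implicit constants depend only on $b$ and $\gamma$.

*Part (a).* Take $t=\lceil6/\gamma\rceil$, $e=t+1$, a prime $q\in[d^3,2d^3]$, $\alpha=d^{-2}$, and $\Delta=1/2$. Then $K$, $R$, and $1/\nu$ are $d^{O(1)}$. For a suitable $C$ we have $K\le d^C$ and $d^{-C}\le\nu\Delta/8$. Also $L$ and $d_0$ are $O(\log d)$, so $mL\ge(1-\gamma/4)d$.

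By (2) and Lemma 3,

$$\mathbb E\,a(s_0)\le m\big(\alpha+O(q^{-1/2})\big)=O(d^{-1/2}).$$

So (6) holds with probability $1-o(1)$, and the algorithm guesses the label with probability at least $3/5$. By (4) and Lemma 5, its expected number of queries is at least $\frac15(q^t/4)^m$.

Since $(t+2)(1-\gamma/2)\le t-1$, inequality (1) gives $q^t/4\ge b^{L(1-\gamma/2)}$. The expected number of queries is therefore at least $\frac15N^{1-3\gamma/4}\ge N^{1-\gamma}$. Some game attains at least this average.

*Part (b).* Take $e=0$ and a fixed prime $q\ge2^{4/\gamma}$ with $q/4\ge(b^4q)^{1-\gamma/2}$. Let $t=\lfloor(q-1)/4\rfloor$, $\alpha=1/2$, and $\Delta=4^{-m}$. Now $K$, $L$, and $d_0$ are constants, and $\nu=\Omega(1/d)$.

Lemma 3 gives $\beta(s)\le1/2$ everywhere, so (3) gives $a(s_0)\le1-\Delta$. By (1), $q^m\le N$, so $\Delta\ge N^{-\gamma/2}$. Thus (6) always holds with $\epsilon=N^{-\gamma}$. Moreover,

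$$(t+1)^m\ge(q/4)^m\ge N^{1-3\gamma/4}.$$

The randomized bound follows from (4) and the first part of Lemma 5.

For the quantum bound we use the polynomial method [20]: the acceptance probability of an algorithm making $T$ quantum queries to a table is a linear combination of functions, each depending on at most $2T$ entries. If $2T<(t+1)^m$, no $2T$ labels open the root. By Lemma 4, each such function has the same expectation under both root labels, and so does the acceptance probability. This contradicts success probability $2/3$. Hence $T\ge\frac12(t+1)^m\ge N^{1-\gamma}$. ∎

### Certificates

*Proof of Theorem 2, upper bound.* Let $(r_a)$ be an optimal split of a range $r$ at a state $s$ of player 1. Maximize $\sum_a\lambda_aV_{sa}(r_a)$ subject to $\lambda\ge0$ and $\sum_a\lambda_ar_a=r$. There are $K$ equations, so some optimal solution has at most $K$ nonzero entries. By homogeneity it gives an optimal split. Repeating this down the tree gives an optimal policy with at most $\kappa$ actions per state.

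By the minimax theorem, player 2 has a cap $w$ at the root with $\langle\mu,w\rangle=V$. At a state of player 2, a cap dominates a convex combination $\sum_a\lambda_aw_a$ of caps at the children. Minimize one coordinate of this combination over $\lambda\ge0$, keeping $\sum_a\lambda_a=1$ and keeping its differences from the other $K-1$ coordinates fixed. Some optimal solution has at most $K$ nonzero entries, and no coordinate increases. So player 2 also has an optimal policy with at most $\kappa$ actions per state.

Each of these policies can reach at most $(b\kappa)^{d/2}$ leaves. The union of the two sets is a $0$-certificate. ∎

*Proof of Theorem 2, lower bound.* We use the market game with $\epsilon=\zeta^3$. Implicit constants depend only on $b$, sums run over $1\le t\le\tau$, and $|\cdot|$ is the Euclidean norm.

Since $x_{t-1}$ is the average of its $\kappa$ possible successors, player 1 can keep the posterior equal to the prices. Every purchase is then fair, so $V\ge0$.

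Let $S$ be an $\epsilon$-certificate. Call a terminal of the unpadded game *uncovered* if no leaf below it belongs to $S$. Change the payoffs at uncovered terminals to $-1$. The value remains at least $-\epsilon$. Fix an optimal policy of player 1 in this modified game. We construct an opponent against which play has high entropy and is rarely uncovered.

*The opponent.* Let $\mathcal F_t$ be the public history after round $t$, and let $p_t$ be the posterior of the card, which is a martingale. Put $g_t=p_t-x_t$ and $z_0=Y_0=\Delta z_0=0$. In round $t$, after player 1 moves, define

$$Y_t=g_t-z_{t-1},\qquad c_t^*\in\arg\max_{c\le\kappa}Y_t(c),\qquad \Delta z_t=z_t-z_{t-1}=\zeta\delta v_{c_t^*}.$$

Player 2 plays $c_t^*$ with probability $\zeta$, and otherwise plays uniformly among all $b$ actions. The conditional mean of $\delta v_{c_t}$ is thus $\Delta z_t$. The closing purchase maximizes $g_\tau(c)$.

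The vectors $g_t,z_t,Y_t$ each have coordinate sum zero. For such vectors, the largest coordinate is comparable to the norm. A coordinate of $z$ increases only when it is at most the corresponding coordinate of $g_t$, which is at most one. Hence $|z_t|=O(1)$.

Expanding $|z_t|^2$ gives

$$\sum\langle\Delta z_t,g_t\rangle=\zeta\delta\sum\max_cY_t(c)+\tfrac12|z_\tau|^2-\tfrac12\sum|\Delta z_t|^2,\tag{7}$$

and $\sum|\Delta z_t|^2\le n\zeta^2\delta^2=\zeta^3$. Player 2's expected profit in the original game is the expectation of (7) plus $\frac18\mathbb E\max_cg_\tau(c)$. The modification adds at least $\frac12\Pr[\text{uncovered}]$, and the total is at most $\zeta^3$. Consequently,

$$\zeta\delta\,\mathbb E\sum|Y_t|+\mathbb E|z_\tau|^2+\mathbb E|g_\tau|+\Pr[\text{uncovered}]=O(\zeta^3).\tag{8}$$

*Player 1 moves almost uniformly.* Let $\lambda_t$ be the law of player 1's action given $\mathcal F_{t-1}$. For $t\le\tau$,

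$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=Y_{t-1}-\Delta z_{t-1}-\delta(\lambda_t-x_0).\tag{9}$$

Taking norms, and using (8) and $n\delta^2=\zeta$, gives

$$\mathbb E\sum|\lambda_t-x_0|\le\frac2\delta\,\mathbb E\sum|Y_t|+\zeta n=O(\zeta n).\tag{10}$$

*Trading rarely stops early.* The drift in (9) has norm at most $2\delta$. Telescoping $|Y_t|^2$ therefore gives

$$\mathbb E\sum\operatorname{Var}(Y_t\mid\mathcal F_{t-1})\le\mathbb E|Y_\tau|^2+4\delta\,\mathbb E\sum|Y_{t-1}|=O(\zeta^2).$$

Here we used (8), the bound $|Y_\tau|\le|g_\tau|+|z_\tau|+\zeta\delta$, and $|g_\tau|=O(1)$.

Since $p_t=Y_t+x_t+z_{t-1}$, its conditional variance is at most $2\operatorname{Var}(Y_t\mid\mathcal F_{t-1})+2\delta^2$. Thus $\mathbb E|p_\tau-p_0|^2=O(\zeta)$, and by (8) also $\mathbb E|x_\tau-x_0|^2=O(\zeta)$. The price condition stops trading with probability $O(\zeta)$.

For each fixed card $i$, summation by parts gives

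$$U_\tau(i)=\sum\langle\delta v_{c_t}-\Delta z_t,\,x_t-\mathbf 1_i\rangle-\sum\langle z_{t-1},\,p_t-p_{t-1}\rangle-\sum\langle\Delta z_t,g_t\rangle+\langle z_\tau,\,p_\tau-\mathbf 1_i\rangle.$$

The first two terms are stopped martingales with second moments $O(\zeta)$. By (7) and (8), the third has expected absolute value $O(\zeta^3)$, and the fourth has second moment $O(\zeta^3)$. So the earnings condition also stops trading with probability $O(\zeta)$. It follows that $\mathbb E\tau\ge(1-O(\zeta))n$.

*Counting terminals.* Player 1's action has conditional entropy at least $\log\kappa-\kappa|\lambda_t-x_0|^2$. By concavity, player 2's action has conditional entropy at least $(1-\zeta)\log b$. The chain rule and (10) show that the terminal reached has entropy at least $(1-O(\zeta))\,n\log(b\kappa)$.

There are at most $|S|$ covered terminals, so this entropy is also at most

$$\log2+\log|S|+\Pr[\text{uncovered}]\,d\log b.$$

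By (8), $\log|S|\ge(1-O(\zeta))\,n\log(b\kappa)-\log2$. Taking $\zeta$ to be a sufficiently small multiple of $\gamma$, and then $d$ large, proves the theorem. ∎
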